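\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calD}{\mathcal{D}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem Statement}

\title{The Cost of Dynamic Range in One-shot Federated Support Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barik and Honorio recover the support of an $s$-sparse regression vector from $\calO(\log d)$ clients, each of which sends $d$ bits once and holds a number of samples $n$ that does not depend on the dimension $d$. Their method needs $n$ of order $R^2$, where $R$ is the ratio between the norm of the vector and its smallest non-zero entry. Centralized recovery has no such dependence. We determine how much of it can be removed by any one-shot protocol with $\calO(d)$-bit messages. For independent Gaussian predictors, $s\ge3$, $s\log\log R\lesssim n\le R^{2-\Omega(1)}$ and large $d$, the optimal number of clients is
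\[
\min\{R^2/n,\ (\log R)^{s-2}\}^{1+o(1)}\,\log d .
\]
When $s\gtrsim\log R$, voting on marginal correlations is optimal up to a power of $\log R$. The total sample size can then be exponential in $s$, although $\calO(s\log d)$ pooled samples suffice. This cost persists for local sample sizes almost up to $R^2$, and it disappears at $n\asymp R^2\log R$.
\end{abstract}

\section{Introduction}

A device that takes part in federated learning may see only a few observations and may get only one chance to speak. It has to decide what to keep from its data before anyone knows which variables matter. Barik and Honorio \cite{BH} showed that this need not be costly in sparse linear regression. Their clients threshold the marginal correlations, and their server takes a majority vote. With independent predictors, $\calO(\log d)$ clients with $\calO(s)$ samples each recover the support.

That count presumes that the non-zero coefficients have comparable sizes. Suppose that the noise has unit variance, the non-zero coefficients are at least $1$ in magnitude, and $\|w^*\|_2\le R$. We call $R$ the \emph{dynamic range}. Theorem 1 of \cite{BH} then asks for $n$ of order $R^2$ samples per client, which is $\calO(s)$ only if $R=\calO(\sqrt s)$. The centralized Lasso needs $\calO(s\log d)$ samples for every $R$ \cite{Wain}.

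There are reasons to expect that a better protocol removes the factor $R^2$. A client with $n\gg s$ samples could fit the model on any candidate support. It can shortlist the strong variables, and it can spend its bits unevenly. We show that, once $s\gtrsim\log R$, all such strategies together gain at most a power of $\log R$. For smaller supports they gain much more, and we find the exact exponent.

\paragraph{Related work.}
Zhang et al.\ \cite{ZDJW} and Braverman et al.\ \cite{BGMNW} proved communication lower bounds for regression by reduction from Gaussian mean estimation. Steinhardt and Duchi \cite{SD} treated sparse regression with budgets below $d$ bits. These bounds do not grow with the dynamic range. Indeed, Cai and Wei \cite{CW} showed that for a Gaussian mean, the range costs only an additive logarithmic number of bits per coordinate in total. Amiraz et al.\ \cite{AKN} and Fonseca and Nadler \cite{FN} gave voting schemes for sparse regression with short messages. The guarantee of the former uses several rounds, and that of the latter requires $n\gtrsim s\log d$. Closer to our question, Hill and Slawski \cite{HS} proved a Cram\'er--Rao bound for regression from one-bit data, for one predictor and a fixed quantizer. For dense regression with bounded memory, \cite{SSV,OAI} showed that accuracy $\varepsilon$ costs a factor $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$ in samples, respectively. We know of no earlier lower bound for support recovery that grows with $R$ when clients hold more than $s$ samples and encode them arbitrarily.

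\paragraph{Our Contribution.}
The lower bounds below allow shared randomness and unlimited computation.
\begin{itemize}
\item \textbf{Large supports:} If $s\ge11\log R$, then $R^2\log d/\log^9R$ samples are needed in total, up to a constant, for every $n\le R^2/\log^9R$ and large $d$ (Theorem \ref{thm:large}).
\item \textbf{Small supports:} For fixed $s\ge3$, the optimal number of clients is $(\log R)^{s-2}\log d$ up to a factor $\calO(\log\log R)$. This holds across the whole range $s\log\log R\lesssim n\le R^{2-\Omega(1)}$, so further local samples are of almost no use (Theorems \ref{thm:all} and \ref{thm:upper}).
\item \textbf{A threshold in the local sample size:} Once $n\gtrsim R^2\log R$, the centralized total $\calO(s\log d)$ is attained (Theorem \ref{thm:upper}). Up to logarithms, the sample size used in \cite{BH} is therefore the point at which the cost of one-shot communication vanishes.
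\end{itemize}

\section{Preliminaries}

\subsection{Notation and Problem Setup}

Each of $g$ clients holds an independent copy of $(X,y)$, where
\[
y=Xw^*+\zeta ,
\]
and $X\in\real^{n\times d}$ and $\zeta\in\real^n$ have independent $N(0,1)$ entries. This is a special case of the model of \cite{BH}. We write $X_j\in\real^n$ for a column and $X_J$ for a set of columns. The parameter belongs to
\[
\calW(s,R)=\{w\in\real^d:\ \|w\|_0\le s,\ \|w\|_2\le R,\ |w_j|\ge1\text{ for all }j\in\supp w\},\qquad s\le R^2 .
\]
Each client sends one message of $Bd$ bits, where $B\ge1$ is a fixed integer. In \cite{BH}, $B=1$.

Logarithms are natural unless marked, and $\ell=\log R$. The constants $c,C>0$ depend only on $B$ and may change from line to line. Throughout, $R$ exceeds a sufficiently large constant. We write $\gamma$ for the standard Gaussian measure on $\real^n$. Densities and $L^p$ norms are taken with respect to $\gamma$ or its powers unless we say otherwise. We write $I$ for mutual information, $D(\cdot\|\cdot)$ for Kullback--Leibler divergence, and $D(Y)$ for the divergence of the law of $Y$ from the standard Gaussian. The symbol $D(Y\mid Y')$ denotes the same quantity for the conditional law, averaged over $Y'$.

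We use three classical inequalities.
\begin{itemize}
\item \emph{Hypercontractivity} \cite{Nelson}. Let $\mathsf T_\rho$ multiply the Hermite component of degree $i$ by $\rho^i$. For real $|\rho|\le1$ it preserves positivity, and $\|\mathsf T_\rho\psi\|_2\le\|\psi\|_{1+\rho^2}$. So a density $\psi\le e^t$ satisfies
\begin{equation}\label{eq:hyper}
\|\mathsf T_\rho\psi\|_2\le e^{t\rho^2}.
\end{equation}
\item \emph{The Shannon--Stam inequality} \cite{DCT}. For independent $Y_1,Y_2$ and $\alpha^2+\beta^2=1$, differential entropy satisfies $h(\alpha Y_1+\beta Y_2)\ge\alpha^2h(Y_1)+\beta^2h(Y_2)$. Equivalently,
\begin{equation}\label{eq:stam}
D(\alpha Y_1+\beta Y_2)\le\alpha^2D(Y_1)+\beta^2D(Y_2)+\alpha\beta\langle\E Y_1,\E Y_2\rangle .
\end{equation}
\item \emph{Markov's polynomial inequality.} A real polynomial $A$ of degree $N$ satisfies $\max_{[-1,1]}|A'|\le N^2\max_{[-1,1]}|A|$.
\end{itemize}

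\subsection{Problem Statement}

\begin{problem}
Let $g^*$ be the least number of clients for which some one-shot protocol outputs $\supp w^*$ with probability at least $2/3$ for every $w^*\in\calW(s,R)$. How does $g^*$ depend on $s$, $R$ and $n$ when $d$ is large?
\end{problem}

Some lower bound on $d$ is needed, because a single client suffices when $n\ge Cs\log d$.

\section{Our Construction}\label{sec:construction}

\subsection{A Signal with Three Levels}

A client can shortlist the largest coefficients and describe their columns accurately, so these cannot hide a weak coefficient directly. We use them to hide the location of a middle level. The error in describing the middle columns then hides the weak coefficient.

Split $\{1,\dots,d\}$ into blocks $J_0,J_1,J_2$ with $|J_1|=|J_2|=\lfloor d/3\rfloor$. Let $w^*=a+u+\mathbf 1_k$, with independent parts chosen as follows.
\begin{itemize}
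\item The vector $a$ equals $R/(2\sqrt{s_0})$ on a uniform $s_0$-subset of $J_0$ and is zero elsewhere.
\item The vector $u$ is supported on a uniform $m$-subset $T$ of $J_1$. There it equals $M$ times a uniform unit vector of $\real^m$, where $\log M$ is uniform on $[\log M_-,\log M_+]$.
\item The vector $\mathbf 1_k$ is the basis vector of a uniform index $k\in J_2$.
\end{itemize}
With $C_0$ a large absolute constant, the parameters will always satisfy
\begin{equation}\label{eq:standing}
1\le s_0\le\frac{R^2}4,\quad 1\le m\le6\ell,\quad 10m^{3/2}\le M_-\le M_+=\frac{R}{C_0\ell\sqrt n},\quad d\ge R^{25+2n/s_0}.
\end{equation}
A coordinate of a uniform unit vector of $\real^m$ lies in $[-x,x]$ with probability at most $x\sqrt m$. Hence $w^*\in\calW(s_0+m+1,R)$ with probability at least $0.9$.

\subsection{Blind Encoders and Side Information}

Write $\zeta=\zeta_0+\zeta_1$ with independent $N(0,\frac12I_n)$ summands. Then $y=\xi+r$, where
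\[
\xi=Xa+\zeta_0,\qquad r=Xu+X_k+\zeta_1 .
\]
A \emph{blind encoder} is a function $f=f(X_{J_1},X_{J_2})\in\{0,1\}^{Bd}$. It does not see the response. Define
\[
\iota^*=\sup_f I(k;f\mid u,r).
\]
Cut $\real^n$ into finitely many cells of equal Gaussian measure by a fine grid of quantiles. Every $f$ agrees, outside a set of arbitrarily small measure, with some $f'$ that depends only on the cells of the columns. The conditional entropy of $f$ given $f'$ is then arbitrarily small. So we may restrict the supremum to such encoders, and we fix one of them.

Choose $K\le R$ with $\epsilon:=4(B+1)/\log_2K\in(0,1/16]$. The next lemma is the density-restoring partition of G\"o\"os et al.\ \cite{GLMWZ,GPW}.

\begin{lemma}\label{lem:partition}
There is a set $U\subseteq J_1$, determined by $(X_{J_1},X_{J_2})$, with $\prob(|U|>\epsilon|J_1|)\le2^{-d}$ and the following property. Given $(f,U,X_U,X_{J_2})$, the density of $X_G$ is at most $K^{|G|}$ for every $G\subseteq J_1\setminus U$.
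\end{lemma}

From now on $G=T\setminus U$ is the set of \emph{free} middle columns, and $q=|G|$. We give the server the \emph{view}
\[
\calV=(f,\ U,\ T\cap U,\ X_{T\cap U}).
\]
Given the view, $G$ is a uniform $q$-subset of $J_1\setminus U$, independent of $X$. Let $\iota(\calV)$ be the value of $I(k;r\mid u)$ under the conditional law given $\calV$. Since $k$ is independent of $(\calV,u)$,
\begin{equation}\label{eq:view}
I(k;f\mid u,r)\le I(k;r,\calV,u)=\E\,\iota(\calV).
\end{equation}
A view is \emph{regular} if $|U|\le\epsilon|J_1|$ and the conditional law of the unrevealed columns of $J_1\cup J_2$ has divergence at most $(B+3)d$ from the standard Gaussian.

\section{Main Results and Analysis}

We treat large supports first, then supports of any size, and finally the matching protocols. All lemmas are proved in the appendix.

\subsection{Large Supports}

\begin{theorem}[Large Supports]\label{thm:large}
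If $11\log R\le s\le R^2/4$, $n\le R^2/\log^9R$ and $d\ge R^{25+4n/s}$, then
\[
g^*\,n\ \ge\ \frac{c\,R^2\log d}{\log^9R}.
\]
\end{theorem}

For $n=\calO(s)$ the dimension need only be polynomial in $R$. Taking $R=e^{s/11}$ gives the following.

\begin{corollary}
Let $C\le s\le\frac14\log d$, $R=e^{s/11}$ and $n\le\min\{e^{s/6},\log d\}$. Then $g^*n\ge e^{s/6}\log d$. In particular, no protocol with $\mathrm{poly}(s)\log d$ clients and $\mathrm{poly}(s)$ samples per client works for all dynamic ranges.
\end{corollary}

\subsubsection{Proof of Theorem \ref{thm:large}}

\begin{proof}
The top level makes every client nearly blind.

\begin{lemma}\label{lem:blind}
Under \eqref{eq:standing}, every message $\Pi=\Pi(X,y)\in\{0,1\}^{Bd}$ satisfies $I(k;\Pi\mid a,u)\le4\iota^*+R^{-3}$.
\end{lemma}

A correct protocol finds $k$ with probability at least $0.6$ under our prior, and we may fix its coins. The messages are independent given $w^*$, so $I(k;\Pi_1,\dots,\Pi_g\mid a,u)\le\sum_iI(k;\Pi_i\mid a,u)$. By Fano's inequality the left side is at least $0.6\log|J_2|-\log2\ge\frac12\log d$. Therefore
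\begin{equation}\label{eq:fano}
g^*\ge\frac{\log d}{8\iota^*+2R^{-3}} .
\end{equation}
The next two lemmas control the right side of \eqref{eq:view}.

\begin{lemma}\label{lem:regular}
Irregular views contribute at most $R^{-3}$ to $\E\,\iota(\calV)$. Every regular view has $\iota(\calV)\le C$. For $0\le i\le m$, the view is regular with $q=i$ with probability at most $\binom mi\epsilon^{m-i}$.
\end{lemma}

\begin{lemma}\label{lem:many}
Let $\calV$ be regular with $q\ge2$, let $0<\delta\le1/2$, and put $\Lambda=\log(K^q/\delta)$. Then
\[
\iota(\calV)\le C\Lambda^5mK^4\delta^{-4/(q-1)}b_q+C\Lambda\delta,
\]
where $b_2=\sqrt m/M_-$ and $b_q=m/M_-^2$ for $q\ge3$.
\end{lemma}

Lemma \ref{lem:many} is the main estimate. Its constant does not depend on $n$, although the server sees all $n$ entries of $r$.

Put $q_0=\lceil\ell\rceil$, $m=5q_0$, $s_0=s-m-1\ge s/2$, $M_-=M_+$ and $K=2^{64(B+1)}$. Then $\epsilon=1/16$, and \eqref{eq:standing} holds because $M_+\ge\ell^{7/2}/C_0$. Regular views with $q\le q_0$ have probability at most $2^m16^{-(m-q_0)}\le R^{-7}$. For $q>q_0$ we take $\delta=R^{-3}$. Then $\Lambda\le C\ell$ and $\delta^{-4/(q-1)}\le e^{12}$, so
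\[
\iota(\calV)\le C\ell^7/M_+^2+C\ell R^{-3}\le Cn\ell^9/R^2 .
\]
Thus $\iota^*\le Cn\ell^9/R^2$, and \eqref{eq:fano} completes the proof.
\end{proof}

\subsection{Supports of Any Size}

When $s$ is small, a client that describes a $1/\log R$ fraction of its columns accurately has a useful chance of covering the whole middle level. The next theorem shows that this is essentially the only further gain.

\begin{theorem}[Supports of Any Size]\label{thm:all}
For every $\eta\in(0,1]$ there are $c_\eta,R_\eta>0$, depending also on $B$, such that the following holds. If $R\ge R_\eta$, $s\ge3$, $n\le R^{2-\eta}$ and $d\ge R^{25+2n}$, then
\[
g^*\ \ge\ \min\left\{\frac{R^{2-\eta}}{n},\ \frac{(c_\eta\log R)^{s-2}}{\log\log R}\right\}\log d .
\]
\end{theorem}

\subsubsection{Proof of Theorem \ref{thm:all}}

\begin{proof}
A single free column needs separate treatment. A client could send a few of its low-order digits, and these help if they lie at the right scale. This is why $M$ is random.

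\begin{lemma}\label{lem:one}
If $M_-<M_+$ and $\calV$ is regular with $q=1$, then
\[
\iota(\calV)\le C\left(\frac{\log\ell}{\log(M_+/M_-)}+\frac1\ell+\sqrt{\frac m{M_-}}\right).
\]
\end{lemma}

We may assume $s\le\ell$, since $g^*$ is non-decreasing in $s$ and the first term already attains the minimum at $s=\lfloor\ell\rfloor$. Put
\[
s_0=1,\quad m=s-2,\quad M_-=M_+R^{-\eta/10},\quad K=R^{\eta/100},\quad q_0=\lceil1200/\eta\rceil .
\]
Then $M_-\ge R^{\eta/4}$, condition \eqref{eq:standing} holds, and $\epsilon$ is a constant multiple of $1/\ell$. In this proof constants may depend on $\eta$. There are four kinds of regular views.
\begin{itemize}
\item If $q=0$, then $\iota(\calV)\le C$. This has probability at most $\epsilon^m$.
\item If $q=1$, then $\iota(\calV)\le C(\log\ell)/\ell$ by Lemma \ref{lem:one}. This has probability at most $m\epsilon^{m-1}$.
\item If $2\le q\le q_0$, Lemma \ref{lem:many} with $\delta=1/K$ gives $\iota(\calV)\le\ell^C(K^8/M_-+1/K)\le R^{-\eta/200}\le\epsilon^{q_0}$. This has probability at most $2^m\epsilon^{m-q_0}$.
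\item If $q>q_0$, take $\delta=R^{-3}$, so that $\delta^{-4/(q-1)}\le K$. Lemma \ref{lem:many} gives $\iota(\calV)\le\ell^CK^5/M_-^2\le nR^{\eta/2-2}$.
\end{itemize}
Adding these and the irregular views gives $\iota^*\le(C/\ell)^m\log\ell+2nR^{\eta/2-2}$. The theorem follows from \eqref{eq:fano}.
\end{proof}

\subsection{Matching Protocols}

\begin{theorem}[Upper Bounds]\label{thm:upper}
The following hold with messages of $d$ bits.
\begin{enumerate}
\item[(a)] For all $n$, $\ g^*\le C(1+R^2/n)\log d$.
\item[(b)] If $s\ge3$, $n\ge Cs\log\log R$ and $d\ge R$, then $g^*\le(C\log R)^{s-2}\log d$.
\item[(c)] If $CR^2\log R\le n\le d^{1/4}$, then $g^*\le\lceil Cs\log d/n\rceil$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:upper}. Part (a) is the vote of \cite{BH} with signs in place of thresholds. Signed votes also appear in \cite{FN}. Parts (b) and (c) use marginal screening \cite{FL} at the clients and exhaustive search at the server.

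\begin{corollary}
Fix $\eta\in(0,1]$ and let $R\to\infty$. Uniformly over $s\ge3$, $Cs\log\log R\le n\le R^{2-\eta}$ and $d\ge R^{25+2n}$,
\[
g^*=\min\{R^2/n,\ (\log R)^{s-2}\}^{1+o(1)}\,\log d .
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}(a,b). For the lower bound, apply Theorem \ref{thm:all} with an arbitrarily small $\eta'\le\eta$. We have $R^{2-\eta'}/n\ge(R^2/n)^{1-\eta'/\eta}$ and $(c_{\eta'}\ell)^{s-2}/\log\ell=\ell^{(s-2)(1-o(1))}$.
\end{proof}

\section{Concluding Remarks}

For supports of size at least $11\log R$ and large $d$, no protocol with $\calO(\log d)$ clients and $\calO(d)$-bit messages improves the local sample size of \cite{BH} by more than a power of $\log R$. For fixed $s$, the polynomial dependence on $R$ can be replaced by $(\log R)^{s-2}$, and by no smaller power. We have not optimized the exponent $9$, and we have not located the transition inside the window $R^2/\log^9R\le n\le CR^2\log R$. We also leave open whether Theorem \ref{thm:upper}(b) can be attained without a search over supports.

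\appendix

\section{Proof of Lemma \ref{lem:partition}}

Fix $X_{J_2}$. Let $\Omega$ be the set of cells and let $x\in\Omega^{J_1}$ be the uniformly distributed vector of cells of $X_{J_1}$. We partition each fiber of $f$ greedily. While the remaining set $A$ is non-empty, choose a maximal set $U$, possibly empty, for which some value $\alpha$ has
\[
\prob(x_U=\alpha\mid A)\ge(K/|\Omega|)^{|U|}.
\]
Remove the part $A\cap\{x_U=\alpha\}$ and label it with $U$.

By maximality, on this part every value of $x_G$ has probability at most $(K/|\Omega|)^{|G|}$ for $G\subseteq J_1\setminus U$. So $X_G$ has density at most $K^{|G|}$. On the part, $X_U$ is independent of the other columns, because its cells are fixed. Averaging over parts gives the density bound given $(f,U,X_U,X_{J_2})$.

Since $\prob(x_U=\alpha\mid A)\le|\Omega|^{-|U|}/\prob(A)$, we have $K^{|U|}\le1/\prob(A)$. In each fiber, the parts with $K^{|U|}>2^{(B+1)d}$ therefore lie in a remaining set of measure below $2^{-(B+1)d}$. There are at most $2^{Bd}$ fibers, and $(B+1)d/\log_2K\le\epsilon|J_1|$. \qed

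\section{Proof of Lemma \ref{lem:blind}}

Put $\sigma_0^2=R^2/4+1/2$ and $\sigma_1^2=M^2+3/2$. Given $(u,k)$, the vector $r$ is $N(0,\sigma_1^2I_n)$. So $k$ is independent of $(a,u,X_{J_0},\xi,r)$, and
\[
I(k;\Pi\mid a,u)\le I(k;\Pi\mid a,u,X_{J_0},\xi,r)=\E\,\Psi(X_{J_0},y,u,r).
\]
Here $\Psi$ is defined as follows. Fixing $(X_{J_0},y)$ in $\Pi$ gives a blind encoder. Then $\Psi$ is the information between its output and $k$ under the law of $(k,X_{J_1},X_{J_2})$ given the values of $(u,r)$.

Let $\mathbb Q$ be the law under which $X_{J_0}$, $y$ and $(u,r)$ are independent, with $y\sim N(0,\sigma_0^2I_n)$ and the other two marginals unchanged. Then $\E_{\mathbb Q}\Psi\le\iota^*$. The true law has density $L_1L_2$ with respect to $\mathbb Q$. The factor $L_1$ is the density of $(X_{J_0},\xi)$ with respect to the product of its marginals, evaluated at $\xi=y-r$, and
\[
\log L_2=\frac{\|y\|^2-\|\xi\|^2}{2\sigma_0^2}=\frac{2\langle\xi,r\rangle+\|r\|^2}{2\sigma_0^2}.
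\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:change}
\E\Psi\le4\iota^*+(\E\Psi^2)^{1/2}\big(\prob(L_1>2)+\prob(L_2>2)\big)^{1/2}.
\end{equation}

\paragraph{The size of $\Psi$.}
Given $(u,k,r)$, only the component of each row along $u+\mathbf 1_k$ differs from a standard Gaussian. In row $i$ it has variance $1/(2\sigma_1^2)$ and mean at most $|r_i|/\sigma_1$ in magnitude. Bounding information by divergence from the standard Gaussian gives
\[
\Psi\le\|r\|^2/(2\sigma_1^2)+\tfrac n2\log(2\sigma_1^2).
\]
Hence $(\E\Psi^2)^{1/2}\le Cn\ell\le R^3$.

\paragraph{The factor $L_2$.}
With probability $1-R^{-20}$ we have $\|r\|^2/\sigma_0^2\le Cn\ell M_+^2/R^2=C/(C_0^2\ell)$, with $C$ absolute. Given $r$, the variable $\langle\xi,r\rangle/\sigma_0^2$ is $N(0,\|r\|^2/\sigma_0^2)$. So $\prob(L_2>2)\le2R^{-20}$ if $C_0$ is large.

\paragraph{The factor $L_1$.}
We use a standard second moment computation, as in \cite{RXZ}. Let $a'$ be an independent copy of $a$, and put $\rho=\langle a,a'\rangle/\sigma_0^2$. Let $\varphi$ be the standard normal Lebesgue density and $\varphi_\rho$ the bivariate one with correlation $\rho$. Under the product measure, each row contributes the factor $\int\varphi_\rho(x,x)/\varphi(x)\,dx=1/(1-\rho)$ to the second moment of $L_1$. That moment is therefore $1+\chi^2:=\E(1-\rho)^{-n}$.

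Let $o$ be the size of the overlap of the two supports. By the inequality of arithmetic and geometric means,
\[
1-\rho=\Big(1-\frac o{s_0}\Big)+\frac o{s_0}\cdot\frac1{2\sigma_0^2}\ge R^{-2o/s_0}.
\]
With $\lambda=R^{2n/s_0}$, this gives
\[
1+\chi^2\le\E\lambda^o\le\sum_i\binom{s_0}i\Big(\frac{\lambda s_0}{|J_0|}\Big)^i\le\exp(3\lambda s_0^2/d)\le\exp(R^{-20}).
\]
Since $x\le2(x-1)^2$ for $x\ge2$, we get $\prob(L_1>2)\le2\chi^2\le4R^{-20}$. Substituting the three bounds in \eqref{eq:change} proves the lemma. \qed

\section{Proof of Lemma \ref{lem:regular}}

The set $T$ is independent of $X$. Given a view with $T\cap U=T'$, the unrevealed columns are thus Gaussian conditioned on an event, and their divergence is $-\log\prob(f,U\mid X_{T'})$. The pair $(f,U)$ takes at most $2^{(B+1)d}$ values. For fixed $T'$, the conditional probability of the realized pair is therefore below $2^{-(B+3)d}$ with probability at most $2^{-2d}$. A union bound over $T'\subseteq T$ and Lemma \ref{lem:partition} show that irregular views have probability at most $2^{1-d}$. They contribute at most $2^{1-d}\log d\le R^{-3}$.

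Now condition on a regular view. Divergence from a product measure is superadditive over coordinates. With the chain rule, this gives
\begin{equation}\label{eq:budget}
\sum_{j\in J}D(X_j\mid X_{J'})\le(B+3)d
\end{equation}
for any disjoint sets $J,J'$ of unrevealed columns of $J_1\cup J_2$. Revealing $X_G$, we obtain $\iota(\calV)\le I(k;X_k\mid G,X_G)\le(B+3)d/|J_2|\le C$.

Finally, if $|U|\le\epsilon|J_1|$, then any specified $m-i$ of the draws forming $T$ all fall in $U$ with probability at most $\epsilon^{m-i}$. \qed

\section{Proof of Lemma \ref{lem:many}}

We need the following smoothing inequality. Its constants are absolute, and it does not assume that the vectors are independent.

\begin{lemma}\label{lem:smooth}
Let $q\ge2$, $K\ge2$, $0<\delta\le1/2$ and $\Lambda=\log(K^q/\delta)$. Let $W_1,\dots,W_q,Z$ be random vectors in $\real^n$ such that $D(Z)<\infty$ and, given $Z$, the density of $(W_1,\dots,W_q)$ is at most $K^q$. For a unit vector $\omega\in\real^q$, let $p_{\omega,\theta}$ be the density of $\cos\theta\sum_i\omega_iW_i+\sin\theta\,Z$, and let $\tilde p_\omega=(1-\delta)p_{\omega,0}+\delta$. For uniform $\omega$ and every real $\theta$,
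\[
\E_\omega D(p_{\omega,\theta}\|\tilde p_\omega)\le C\Lambda^5qK^4\delta^{-4/(q-1)}\,\theta^2\,(1+D(Z))+C\Lambda\delta .
\]
\end{lemma}

Condition on $\calV$ and $G$. Put $\omega=u_G/\|u_G\|$ and $\theta=\arctan(1/\|u_G\|)$. These are independent, and $\omega$ is uniform. Given $u$, the vector $r$ is obtained from $\cos\theta\,X_G\omega+\sin\theta\,X_k$ by a known affine map and independent noise.

For each value of $k$, Lemma \ref{lem:partition} lets us apply Lemma \ref{lem:smooth} to $(X_G,X_k)$. The density $\tilde p_\omega$ does not depend on $k$. So the information about $k$ is at most the average of $D(p_{\omega,\theta}\|\tilde p_\omega)$. By \eqref{eq:budget}, $D(X_k)$ is at most $C$ on average over $k$.

It remains to show that $\E\theta^2\le Cb_q$. Write the direction of $u$ as a normalized Gaussian vector, whose norm is independent of its direction. For $\nu<q$ this gives
\[
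\E(M/\|u_G\|)^\nu=\E\chi_q^{-\nu}/\E\chi_m^{-\nu}\le m^{\nu/2}\,\E\chi_q^{-\nu}.
\]
For $q\ge3$, use $\nu=2$ and $\theta^2\le\|u_G\|^{-2}$. For $q=2$, use $\nu=1$ and $\theta^2\le\frac\pi2\|u_G\|^{-1}$. \qed

\section{Proof of Lemma \ref{lem:smooth}}

Let $\kappa$ be the least even integer with $\kappa\ge qK^4\delta^{-4/(q-1)}$. Let $\mathsf P$ be the projection onto Hermite degrees above $\kappa$.

\paragraph{Step 1: A random projection has low degree.}
This step is a Gaussian analogue of Kaufman's proof of the projection theorem \cite{Kaufman}. Let $\mathsf E_\omega$ be conditional expectation given $\sum_i\omega_ix_i$ under $\gamma^q$. It sends a joint density to the density of this linear combination, and it contracts $L^1$ and $L^2$. Mehler's formula says that $\mathsf E_\omega\mathsf E_{\omega'}^*=\mathsf T_{\langle\omega,\omega'\rangle}$. For any family $h_\omega\in L^2(\gamma)$, it follows that
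\[
\|\E_\omega\mathsf E_\omega^*\mathsf Ph_\omega\|_2^2\le\E_{\omega,\omega'}\big[\langle\omega,\omega'\rangle^\kappa\|h_\omega\|_2\|h_{\omega'}\|_2\big]\le\E\omega_1^\kappa\cdot\E_\omega\|h_\omega\|_2^2 .
\]
By duality, $\E_\omega\|\mathsf P\mathsf E_\omega F\|_2^2\le\E\omega_1^\kappa\,\|F\|_2^2$. The bounds $\sqrt{x-1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$ give
\[
\E\omega_1^\kappa=\frac{\Gamma(\frac{\kappa+1}2)\Gamma(\frac q2)}{\Gamma(\frac12)\Gamma(\frac{\kappa+q}2)}\le(q/\kappa)^{(q-1)/2}\le\delta^2K^{-q}.
\]
A density $F\le K^q$ has $\|F\|_2^2\le K^q$, and therefore
\begin{equation}\label{eq:lowdeg}
\E_\omega\|\mathsf P\mathsf E_\omega F\|_1\le\delta .
\end{equation}

\paragraph{Step 2: Probabilities are close to polynomials in $\theta$.}
Until Step 5, assume that $Z$ has density $\psi\le e^t$ with $t\ge1$. Fix $\omega$. Let $H$ be the joint density of $(\sum_i\omega_iW_i,Z)$, so that $H(x,z)\le e^\Lambda\psi(z)$. Put $H'=H-(\mathsf P\otimes\mathrm{Id})H$ and $\varepsilon_\omega=\delta+\|H-H'\|_1$. Applying \eqref{eq:lowdeg} conditionally on $Z$ gives $\E_\omega\varepsilon_\omega\le2\delta$.

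Let $\mathsf U_\theta=\mathsf E_{(\cos\theta,\sin\theta)}$, so that $p_{\omega,\theta}=\mathsf U_\theta H$. The generating function of the monic Hermite polynomials shows that $\mathsf U_\theta(He_\alpha\otimes He_\beta)=\cos^{|\alpha|}\theta\,\sin^{|\beta|}\theta\,He_{\alpha+\beta}$. With $\phi=\arcsin\kappa^{-1/2}$ and small $\theta$, we can thus write
\[
\mathsf U_\theta H'=\mathsf U_\phi\big(\mathsf T_{\cos\theta/\cos\phi}\otimes\mathsf T_{\sin\theta/\sin\phi}\big)H' .
\]
Put $\theta_0=1/(4\sqrt{\kappa t})$. For complex $|\theta|\le2\theta_0$ we have $|\sin\theta/\sin\phi|<t^{-1/2}$, and $|\cos\theta/\cos\phi|^i\le3$ for all $i\le\kappa$. The right side is therefore holomorphic on this disc. By orthogonality, positivity and \eqref{eq:hyper}, its $L^2$ norm is at most
\[
3\|(\mathrm{Id}\otimes\mathsf T_{1/\sqrt t})H\|_2\le3e^\Lambda\|\mathsf T_{1/\sqrt t}\psi\|_2\le3e^{\Lambda+1}.
\]

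Write $P_\theta$ and $\tilde P$ for the laws with densities $p_{\omega,\theta}$ and $\tilde p_\omega$, and fix an event $E$. By Cauchy's estimates, the Taylor polynomial of degree $N=\lceil C\Lambda\rceil$ of $\int_E\mathsf U_\theta H'\,d\gamma$ has error at most $3e^{\Lambda+1}2^{-N}\le\delta$ on $[-\theta_0,\theta_0]$. Adding $\varepsilon_\omega$ gives a real polynomial $A$ with
\[
P_\theta(E)\le A(\theta)\le P_\theta(E)+2\varepsilon_\omega\qquad(|\theta|\le\theta_0).
\]

\paragraph{Step 3: Square roots of probabilities move slowly.}
We claim that for every $E$ and every real $\theta$,
\begin{equation}\label{eq:events}
\Big(\sqrt{P_\theta(E)}-\sqrt{\tilde P(E)}\Big)^2\le\tau:=\min\{1,\ C(\Lambda^4\kappa t\theta^2+\varepsilon_\omega)\}.
\end{equation}
This is trivial if $|\theta|>\theta_0$ or $\varepsilon_\omega>1$. Otherwise $0\le A\le3$ on $[-\theta_0,\theta_0]$, and Markov's polynomial inequality, used twice, gives $|A''|\le\mu:=3N^4/\theta_0^2$ there.

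We now follow Glaeser \cite{Glaeser}. Non-negativity of $A$ at $\pm\sqrt{A(0)/\mu}$ gives $|A'(0)|\le\frac32\sqrt{\mu A(0)}$. This also holds if $A(0)=0$, since $0$ is then an interior minimum. So
\[
|A(\theta)-A(0)|\le\tfrac32\sqrt{\mu A(0)}\,|\theta|+\tfrac12\mu\theta^2 .
\]
Use $|\sqrt x-\sqrt{x_0}|\le|x-x_0|/\sqrt{x_0}$ if $A(0)>\mu\theta^2$, and $|\sqrt x-\sqrt{x_0}|\le\sqrt{|x-x_0|}$ otherwise. In both cases $|\sqrt{A(\theta)}-\sqrt{A(0)}|\le2\sqrt\mu\,|\theta|$. Since $|\tilde P(E)-P_0(E)|\le\delta\le\varepsilon_\omega$, claim \eqref{eq:events} follows.

\paragraph{Step 4: From events to divergence.}
We slice the likelihood ratio $\lambda=p_{\omega,\theta}/\tilde p_\omega$, as in reverse data processing inequalities \cite{PJL}. We have $D(P_\theta\|\tilde P)=\int(\lambda\log\lambda-\lambda+1)\,d\tilde P$, and the integrand is at most $(\lambda-1)^2$.

The set $\{|\lambda-1|\le\delta\}$ contributes at most $\delta$. The rest of $\{\lambda\le2\}$ is covered by $C\Lambda$ sets of the form $E=\{x<\pm(\lambda-1)\le2x\}$ with dyadic $x\le1/2$. For each of them, \eqref{eq:events} gives $x^2\tilde P(E)\le6\tau$, so it contributes at most $24\tau$.

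For $E=\{\lambda>2\}$, \eqref{eq:events} gives $P_\theta(E)\le C\tau$. Also $p_{\omega,\theta}\le e^\Lambda\mathsf T_{\sin\theta}\psi$, so \eqref{eq:hyper} gives $\int\lambda\,dP_\theta\le e^{2\Lambda+2t\theta^2}/\delta$. By Jensen's inequality and $x\log(\delta/x)\le\delta$, this set contributes at most
\[
\int_E\log\lambda\,dP_\theta\le P_\theta(E)\log\frac{e^{2\Lambda+2t\theta^2}}{\delta P_\theta(E)}\le C\tau(\Lambda+t\theta^2)+\delta .
\]
Summing, using $\tau\le1$, and averaging over $\omega$, we obtain
\begin{equation}\label{eq:bounded}
\E_\omega D(p_{\omega,\theta}\|\tilde p_\omega)\le C\Lambda^5\kappa t\theta^2+C\Lambda\delta .
\end{equation}

\paragraph{Step 5: Removing the bound on $\psi$.}
For general $\psi$, let $\alpha_i$ be the probability that $\lceil\log_+\psi(Z)\rceil=i$. Conditioning on this event preserves the hypothesis on $W_1,\dots,W_q$. It gives $Z$ a density at most $e^{t_i}$, where $t_i=1+i+\log(1/\alpha_i)$. We have $\sum_i\alpha_ii\le D(Z)+2$. Comparison with the weights $2^{-i-1}$ gives $\sum_i\alpha_i\log(1/\alpha_i)\le D(Z)+3$. So $\sum_i\alpha_it_i\le2D(Z)+6$. Both $p_{\omega,\theta}$ and $\tilde p_\omega$ are the $\alpha$-mixtures of their conditional versions. The lemma follows from \eqref{eq:bounded} and joint convexity of divergence. \qed

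\section{Proof of Lemma \ref{lem:one}}

Condition on $\calV$ and write $G=\{j\}$. The index $j$ is uniform on a set of at least $d/5$ columns. After subtracting known terms, $r=u_jX_j+X_k+\zeta_1$.

\paragraph{Making the two columns independent.}
We use pinning \cite{Montanari,RT}. Let $k_1,k_2,\dots$ be independent uniform indices in $J_2$, and let $\Xi_i=(k_i,X_{k_i})$. By the chain rule and \eqref{eq:budget},
\[
\sum_{i\le\sqrt d}I(X_j;\Xi_i\mid\Xi_{<i},j)\le I(X_j;X_{J_2}\mid j)\le D(X_j\mid X_{J_2},j)\le C .
\]
Choose $i$ whose term is at most $C/\sqrt d$, and reveal $\Xi_{<i}$. As $\Xi_{<i}$ is independent of $(k,u)$, this can only increase the information. The pair $(k,X_k)$ has the same joint law with $(j,X_j,\Xi_{<i})$ as $\Xi_i$ has.

Given $(j,\Xi_{<i})$, replace $X_j$ and $(k,X_k)$ by independent variables $W$ and $(k,Z)$ with the same conditional marginals, except that $Z\sim\gamma$ when $k\in\{k_1,\dots,k_{i-1}\}$. By Pinsker's inequality, the joint law moves by $v\le Cd^{-1/4}$ in total variation. Two laws at distance $v$ share a component of mass $1-v$. Their conditional entropies of $k$ thus differ by at most $v\log d$ plus the binary entropy of $v$, which is below $1/\ell$.

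Now fix $j$, $\Xi_{<i}$ and the direction of $u$. Put $D_1=D(W)$ and $D_2=D(Z\mid k)$. They do not depend on the coefficients of $u$, and both have expectation at most $C$ by \eqref{eq:budget}. By Lemma \ref{lem:partition}, the density of $W$ is at most $K$. With $x=u_j$, the variable $\log|x|$ is uniform on an interval of length $\Delta=\log(M_+/M_-)$.

\paragraph{The information at one scale.}
For a linear combination $Y$ of $W$, $Z$ and independent Gaussians, let $\calD(Y)$ be its divergence from the law it would have if $W$ and $Z$ were standard Gaussian. Let $N\sim\gamma$ be independent of everything else, and put $\Phi(\sigma)=\calD(W+\sigma N)\in[0,D_1]$. For fixed $x$ and $r=xW+Z+\zeta_1$,
\[
I(k;r)=\calD(r\mid k)-\calD(r).
\]
Apply \eqref{eq:stam} to $Z$ and the normalization of $xW+\zeta_1$, and use $\|\E Y\|^2\le2D(Y)$. This gives
\[
\calD(r\mid k)\le\Phi\Big(\frac1{\sqrt2|x|}\Big)+2(D_1+D_2)\min\{1,1/|x|\}.
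\]

For the other term, put $L=\ell^2$ and $L'=\sqrt{L^2+3/2}$. By \eqref{eq:stam}, $\calD(Z+LN)\le D_2/L^2$. So $r+LN$ is within total variation $\sqrt{D_2}/L$ of $xW+L'N$. Let $p\le K$ be the density of the latter with respect to its Gaussian reference law, and let $\tilde p=(1-1/L)p+1/L\in[1/L,K]$. By data processing and the variational formula for divergence,
\[
\calD(r)\ge\calD(r+LN)\ge\E\log\tilde p(r+LN)\ge\Phi\Big(\frac{L'}{|x|}\Big)-\frac2L-\frac{\sqrt{D_2}\,\log(KL)}L .
\]
As $K\le R$, the last two terms are together at most $C(1+D_2)/\ell$ in magnitude.

\paragraph{Averaging over scales.}
The two values of $\Phi$ above are related by a shift of $\log(\sqrt2L')$ in $\log|x|$. Their difference telescopes, and its average is at most $D_1\log(\sqrt2L')/\Delta$. Finally, $|x|\ge\sqrt{M_-}$ except with probability $\sqrt{m/M_-}$, so $\E\min\{1,1/|x|\}\le2\sqrt{m/M_-}$. Taking expectations proves the lemma. \qed

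\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $S^*=\supp w^*$ and $\sigma^2=\|w^*\|_2^2+1$. From $n'$ of its samples a client computes the scores $\hat\alpha_j=\langle X_j,y\rangle/\|y\|$. Given $y$, the score is Gaussian with mean $w_j^*\|y\|/\sigma^2$ and variance at most $1$. With probability at least $\max\{\frac12,1-e^{-cn'}\}$ we have $\|y\|^2\ge n'\sigma^2/4$, and then
\begin{equation}\label{eq:score}
|\E[\hat\alpha_j\mid y]|\ge|w_j^*|\sqrt{n'}/(2\sigma).
\end{equation}

\paragraph{Part (a).}
Take $n'=n$ and send $\sign\hat\alpha_j$ for every $j$. This is a fair sign for $j\notin S^*$. By \eqref{eq:score} it has bias at least $c\min\{1,\sqrt n/R\}$ for $j\in S^*$. The server thresholds the absolute value of the average sign. Hoeffding's inequality and a union bound give the claim.

\paragraph{Part (b).}
We may assume $s\le\ell$, as otherwise (a) is stronger. Put $n'=n-1$ and $\rho=c/\ell$. A client forms a set $Q$ from all $j$ with $|\hat\alpha_j|>2\sqrt{\log\ell}$, and adds every column independently with probability $\rho$. It resets $Q$ to $\emptyset$ if $|Q|>20\rho d$.

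Let $(x,y)$ now denote its last sample. Let $\hat x_j$ and $\hat y$ be the values clipped to $[-R^2,R^2]$ and rounded away from zero to multiples of $R^{-2}$. The client sends $Q$, $\hat x_Q$, $\hat y$, and $\sign x_j$ for one half of the indices. The two halves alternate between clients. For small $c$ this takes at most $d$ bits.

The server considers every pair $(j,z)$ with $z\in(R^{-1}\mathbb Z)^d$, $\|z\|_0<s$, $\|z\|_\infty\le R$ and $z_j=0$. There are at most $d^{Cs}$ pairs. It sums
\[
\sign(x_j)\,\sign(\hat y-\langle\hat x,z\rangle)
\]
over the $N_{j,z}$ clients that sent $\sign x_j$ and have $Q\supseteq\supp z$. It accepts $j$ if, for some $z$, the sum exceeds $\sqrt{CN_{j,z}s\log d}$ in absolute value.

If $j\notin S^*$, then $\sign x_j$ is independent of $Q$ and of the second factor. By Hoeffding's inequality, with probability $1-1/d$ no such $j$ is accepted.

Let $j_1$ index a largest coefficient, so that $|w_{j_1}^*|\ge\sigma/\sqrt{2s}$. For $(j_1,0)$ the summands have mean at least $c/\sqrt s$ in magnitude. Hence $Cs^2\log d$ clients suffice to accept $j_1$.

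For any other $j\in S^*$, let $z$ be $w^*$ with entry $j$ set to zero and the others rounded toward zero. By \eqref{eq:score}, $j_1$ passes the screening with probability at least $1/4$. The rest of $\supp z$ is added with probability at least $\rho^{s-2}$. Given that it is added, the expected size of $Q$ is at most $s+\rho d+2d/\ell^2\le2\rho d$, so a reset has probability at most $1/10$. Thus $\prob(Q\supseteq\supp z)\ge\rho^{s-2}/10$.

We have $y-\langle\hat x,z\rangle=w_j^*x_j+\zeta'$, where $\zeta'$ is independent of $x_j$ and $\E\zeta'^2\le2$. Say $w_j^*>0$. The second factor is non-decreasing in $x_j$. Pairing $x_j$ with $-x_j$ shows that the mean of the summand is at least
\[
\prob(|x_j|\ge3,\ |\zeta'|\le2)-2\,\prob(|y|>R^2)\ge c .
\]
By the Chernoff and Hoeffding bounds, $Cs^2\rho^{-(s-2)}\log d\le(C\ell)^{s-2}\log d$ clients suffice to accept all of $S^*$ with probability $1-1/d$.

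\paragraph{Part (c).}
Put $n'=\lfloor n/2\rfloor$ and $Q=\{j:|\hat\alpha_j|>\sqrt n/(12R)\}$. By \eqref{eq:score}, each index is misclassified with probability at most $3e^{-cn/R^2}\le n^{-4}$. In particular, $\E|Q|\le2d/n^3$.

The client turns to its remaining samples. It deletes from $Q$ every column with an entry above $n$ in magnitude. It abstains if $|Q|>d/n^2$ or if a response exceeds $n$ in magnitude. Otherwise it sends $Q$, the columns in $Q$ and the responses, rounded to multiples of $n^{-2}$. This takes at most $d$ bits. With probability $1-o(1)$ the client does not abstain and $Q\supseteq S^*$.

The server considers the at most $d^{2s}$ vectors $z\in\calW(s,2R)\cap(n^{-1}\mathbb Z)^d$. A client \emph{approves} $z$ if it did not abstain, $Q\supseteq\supp z$, and the residuals of $z$ computed from its message have root mean square at most $1.2$. Rounding changes each residual by at most $0.01$. The server outputs the support of any $z$ approved by at least half of the clients.

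Each client approves the rounding of $w^*$ away from zero with probability $1-o(1)$. So at least half of them do, with probability $1-o(1)$. If $\supp z\ne S^*$, then $\|z-w^*\|_2\ge1$ and the exact residuals are Gaussian with variance at least $2$. Each client then approves with probability at most $e^{-cn}$. Some such $z$ is approved by half of the clients with probability at most $d^{2s}2^ge^{-cng/2}$, which is $o(1)$ when $gn\ge Cs\log d$. \qed

\begin{thebibliography}{99}

\bibitem{AKN} C.~Amiraz, R.~Krauthgamer, and B.~Nadler. Recovery guarantees for distributed-OMP. arXiv:2209.07230.

\bibitem{BH} A.~Barik and J.~Honorio. Exact support recovery in federated regression with one-shot communication. arXiv:2006.12583, 2020.

\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.

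\bibitem{CW} T.~T. Cai and H.~Wei. Distributed Gaussian mean estimation under communication constraints: optimal rates and communication-efficient algorithms. arXiv:2001.08877.

\bibitem{DCT} A.~Dembo, T.~M. Cover, and J.~A. Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory}, 37, 1991.

\bibitem{FL} J.~Fan and J.~Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B}, 70, 2008.

\bibitem{FN} R.~Fonseca and B.~Nadler. Distributed sparse linear regression under communication constraints. arXiv:2301.04022.

\bibitem{Glaeser} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 13, 1963.

\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.}, 45, 2016.

\bibitem{GPW} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

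\bibitem{HS} D.~Hill and M.~Slawski. Linear regression from 1-bit quantized data. arXiv:2603.28989, 2026.

\bibitem{Kaufman} R.~Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 15, 1968.

\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 19, 2008.

\bibitem{Nelson} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12, 1973.

\bibitem{OAI} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, \url{github.com/openai/math}, 2026.

\bibitem{PJL} A.~Pensia, V.~Jog, and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765.

\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{RXZ} G.~Reeves, J.~Xu, and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. In \emph{COLT}, 2019.

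\bibitem{SSV} V.~Sharan, A.~Sidford, and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. In \emph{STOC}, 2019.

\bibitem{SD} J.~Steinhardt and J.~Duchi. Minimax rates for memory-bounded sparse linear regression. In \emph{COLT}, 2015.

\bibitem{Wain} M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 55, 2009.

\bibitem{ZDJW} Y.~Zhang, J.~Duchi, M.~I. Jordan, and M.~J. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. In \emph{NIPS}, 2013.

\end{thebibliography}
\end{document}
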